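# On the Instability of the Block Gauss-Seidel-Kaczmarz Method and Its Stabilization by Feedback for Ill-Posed Linear Systems with Balanced Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Block Randomized Gauss Seidel-Randomized Kaczmarz (BRGS-RK) method solves $UVx=b$ by interlacing steps on the two factors. It has been reported to be stable on Phillips's ill-posed problem. We ask whether it stays stable when the factors themselves are ill-conditioned, and show that it need not, even for exact data and balanced factors ($U^TU=VV^T$). If such factors gain more than half a derivative on an interval and the blocks are subintervals, the mean-square error is unbounded whenever $U^Tb$ is nonzero at an interface. For periodic convolutions with power-law multipliers, under the same interface condition, we find the exact order of growth and the threshold for convergence. We then add a vanishing feedback from the second subsystem to the first. For balanced factors, the new method has an error bound free of the condition number and converges strongly in Hilbert space. With a priori stopping it attains the optimal regularization order for solutions in the range of $|UV|^\mu$, $0<\mu\le 1/2$. The constants depend on the step size and the smallest sampling probability. For matrices, its asymptotic convergence factor is no larger than the worst-case factor of BRGS-RK.

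**Keywords:** factorized linear system, randomized average block Gauss-Seidel, randomized average block Kaczmarz, ill-posed problem, iterative regularization

**MSC:** 65F10, 65F20, 65F22, 65J20

## 1. Introduction

Let $U\in\mathbb R^{m\times k}$ have full column rank and $V\in\mathbb R^{k\times n}$ full row rank. We seek the minimum norm least squares solution $x_\star$ of the possibly inconsistent system

$$UVx=b \tag{1}$$

without forming $A=UV$. Interlaced methods alternate one step for

$$Uy=b \tag{2}$$

with one step for

$$Vx=y. \tag{3}$$

Ma et al. [1] introduced this approach with Kaczmarz and extended Kaczmarz steps. Zhao et al. [2] used Gauss-Seidel steps for (2), which gives the RGS-RK method, and studied averaged blocks in [3]. Du [4] added convex penalties. Zhang et al. [5] proposed the BRGS-RK method and its greedy version GBRGS-RK. The rates in these papers are governed by the smallest singular values of the factors, and they give no information as those values tend to zero.

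Zhang et al. also test their methods on Phillips's problem [6] and conclude that they are stable for ill-posed systems. In that test $A$ has a reported condition number near $10^{20}$. The factors, however, come from a rank-eight approximation and have condition numbers of about $5.1$ and $3.5$. This raises the question studied here: *is the method stable when the ill-conditioning is carried by the factors?*

The natural test case is a *balanced* factorization, $U^TU=VV^T$. Every matrix has one, and then $\kappa(U)=\kappa(V)=\sqrt{\kappa(A)}$. It also minimizes the larger of $\|U\|_F/\sigma_{\min}(U)$ and $\|V\|_F/\sigma_{\min}(V)$, because their product is at least the nuclear norm of $A$ divided by $\sigma_{\min}(A)$.

The answer is negative. For balanced matrices and a fixed partition, the relative mean-square error can rise to order $\kappa(A)$, and this order is sharp (Theorem 1). For balanced smoothing operators on an interval, the error is unbounded if $U^Tb$ is nonzero at a block interface (Theorem 2). This covers Phillips's operator. Theorem 3 gives the exact order of growth for periodic convolutions with power-law multipliers, balanced or not. The cause is that a block Gauss-Seidel step puts a jump into $y$, and the Kaczmarz stage then tries to fit that jump with the smooth function $Vx$.

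We repair this by returning a fraction of order $1/t$ of each Kaczmarz correction to $y$. For balanced factors, and more generally when $VV^T\preceq U^TU$ after scaling by the step sizes, the resulting method has a bound free of the condition number and is a regularization method (Theorem 4). For balanced factors it attains the optimal order for source exponents up to $1/2$, in the square root of Landweber's iteration count (Theorem 5). We know of no earlier regularization result for an interlaced method.

Several ideas come from elsewhere. Ariq and Wiest [7] determine the worst transient in cascaded gradient methods, which is caused by a repeated pole. The same pole appears here, but for balanced factors the deterministic cascade is stable, and only block sampling excites it. Block coordinate descent for a single ill-posed operator is analyzed in [8, 9]. Letting a Kaczmarz step also move an auxiliary variable goes back to Herman et al. [10]. Our feedback acts like the $1/t$ friction in Nesterov's method [11], whose regularizing properties are studied in [12, 13].

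Section 2 fixes the setting. Section 3 proves the instability results, and Section 4 analyzes the feedback method. Section 5 works out three examples, and Section 6 concludes.

## 2. Notation and preliminaries

To include ill-posed problems, we let $V:\mathcal X\to\mathcal Y$ and $U:\mathcal Y\to\mathcal Z$ be Hilbert-Schmidt operators between real Hilbert spaces, with $U$ and $V^T$ injective. Here $T$ denotes the adjoint and $\|\cdot\|_F$ the Hilbert-Schmidt norm. *Exact data* means

$$b=Ax_\star+b^\perp,\qquad U^Tb^\perp=0,\qquad x_\star\perp\ker V.$$

For matrices every $b$ has this form. Data are exact unless stated otherwise. Since $b^\perp$ does not affect the iterates, we drop it in the proofs.

A partition is a family of nonzero, mutually orthogonal projectors $P_1,\dots,P_s$ on $\mathcal Y$ with sum $I$. Put

$$p_j=\frac{\|UP_j\|_F^2}{\|U\|_F^2},\qquad q_j=\frac{\|P_jV\|_F^2}{\|V\|_F^2},\qquad p=\min_j\min(p_j,q_j).$$

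We allow separate step sizes $\alpha_U,\alpha_V$, whereas [5] takes them equal. Rescaling the factors, and $b$ and $y$ accordingly, does not change the iterates $x_t$. We therefore **normalize** so that $\|U\|_F^2=\alpha_U$ and $\|V\|_F^2=\alpha_V$, and write

$$G=U^TU,\qquad H=VV^T.$$

From now on *balanced* means $G=H$. This holds if the original factors are balanced and the step sizes are equal, and it implies $|A|:=(A^TA)^{1/2}=V^TV$. The step size condition of [5] says that, for some $\gamma\in(0,1]$,

$$\|UP_j\|^2\le(2-\gamma)p_j,\qquad \|P_jV\|^2\le(2-\gamma)q_j\qquad(1\le j\le s). \tag{4}$$

We assume (4) throughout. The experiments in [5] use $\gamma=1/4$.

We write $W^\sigma$ for the $L^2$-Sobolev space of order $\sigma$. The letters $C,c$ denote positive constants independent of the iteration index, and $\asymp$ denotes equality up to such constants.

**Algorithm 1** The BRGS-RK method [5]

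Input: $U$, $V$, $b$, the partition, $x_0=0$, $y_0=0$. Output: $x_t$.

1. For $t=0,1,\dots$, do.
2. Choose $j$ with probability $p_j$ and set $y_{t+1}=y_t+p_j^{-1}P_jU^T(b-Uy_t)$.
3. Choose $i$ with probability $q_i$ and set $x_{t+1}=x_t+q_i^{-1}V^TP_i(y_{t+1}-Vx_t)$.
4. End For.

All choices are independent. By (4), the random operator $S=p_j^{-1}P_j$ satisfies, for fixed $w$,

$$\mathbb ESw=w,\qquad \mathbb E\|Sw\|^2\le\|w\|^2/p,\qquad \mathbb E\|USw\|^2\le(2-\gamma)\|w\|^2. \tag{5}$$

The same holds for $S'=q_i^{-1}P_i$ with $V^T$ in place of $U$. Summing (4) gives $\|G\|,\|H\|\le2-\gamma$, and

$$(1-\lambda)^2\le1-\gamma\lambda\qquad(0\le\lambda\le2-\gamma). \tag{6}$$

## 3. The BRGS-RK method with ill-conditioned factors

Let $e_t=y_t-Vx_\star$ and $f_t=x_t-x_\star$. Then

$$e_{t+1}=(I-S_tG)e_t=(I-G)e_t+\xi_{t+1},\qquad \xi_{t+1}=(I-S_t)Ge_t, \tag{7}$$

and the $\xi_t$ are martingale differences. The first lemma collects standard estimates for block coordinate descent (compare [9, 14]).

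**Lemma 1** For any fixed $e_0$, the recursion (7) satisfies

$$\sum_{t\ge1}\mathbb E\|\xi_t\|^2\le\frac{\|Ue_0\|^2}{\gamma p},\qquad \sum_{t\ge0}\mathbb E\|Ue_t\|^2\le C\|e_0\|^2,\qquad \mathbb E\|Ue_t\|^2\le\frac{C\|e_0\|^2}{t+1}.$$

The same holds with $(V^T,H,S')$ in place of $(U,G,S)$.

**Proof.** Conditionally on $e_t$, (5) gives $\mathbb E\|\xi_{t+1}\|^2\le\|Ge_t\|^2/p$ and

$$\mathbb E\|Ue_{t+1}\|^2\le\|Ue_t\|^2-\gamma\|Ge_t\|^2,\qquad \mathbb E\|e_{t+1}\|^2\le\|e_t\|^2-2\|Ue_t\|^2+\|Ge_t\|^2/p.$$

Summation proves the first two claims. The third follows because $\mathbb E\|Ue_t\|^2$ is nonincreasing. □

**Lemma 2** Let $\bar f_t$ be the expectation of $f_t$ given all the column indices, and let $\Phi_t=V^T\sum_{l=0}^{t-1}(I-H)^{t-1-l}(I-G)^l$. Then

$$\mathbb E\|f_t\|^2=\|\mathbb Ef_t\|^2+\sum_{u=1}^t\mathbb E\|\Phi_{t-u+1}\xi_u\|^2+\mathbb E\|f_t-\bar f_t\|^2. \tag{8}$$

If $GH=HG$, then $\|\mathbb Ef_t\|\le(1+2/\gamma)\|x_\star\|$ and $\mathbb Ef_t\to0$.

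**Proof.** We have $\bar f_{t+1}=(I-V^TV)\bar f_t+V^Te_{t+1}$. Inserting (7) gives

$$\bar f_t=\mathbb Ef_t+\sum_{u=1}^t\Phi_{t-u+1}\xi_u,\qquad \mathbb Ef_t=-(I-V^TV)^tx_\star-\Phi_t(I-G)Vx_\star.$$

Orthogonality yields (8). If $G$ and $H$ commute, take a common eigenbasis. For an eigenvector $w$ with eigenvalues $g,h>0$, the component of $-x_\star$ along $V^Tw$ is multiplied by

$$(1-h)^t+h\sum_{l=0}^{t-1}(1-h)^{t-1-l}(1-g)^{l+1}.$$

By (6), this is at most $1+2/\gamma$ in modulus and tends to zero. □

In particular, a balanced problem with a single block is stable. With several blocks, the middle term of (8) appears, and in the balanced case $\Phi_t=tV^T(I-G)^{t-1}$.

**Theorem 1** Let $U,V$ be balanced matrices with $k\ge2$. Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $G$, with orthonormal eigenvectors $w_1,\dots,w_k$, so that $\kappa(A)=\lambda_1/\lambda_k$. For every $b$, Algorithm 1 satisfies

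$$\sup_t\mathbb E\|x_t-x_\star\|^2\le\Big(1+\frac1{\gamma^2}+\frac{\lambda_1\kappa(A)}{\gamma^3p}\Big)\|x_\star\|^2.$$

If $\lambda_k\le1/2$, $x_\star=V^Tw_1$ and $N=\lceil1/\lambda_k\rceil$, then

$$\mathbb E\|x_N-x_\star\|^2\ge\frac{\chi\lambda_1\kappa(A)}{256}\|x_\star\|^2,\qquad \chi=\sum_j\frac{\langle w_k,P_jw_1\rangle^2}{p_j}.$$

**Proof.** Put $\ell=e_{t+1}-Vf_t$. Averaging over the row index and using (5),

$$\mathbb E\|f_{t+1}\|^2\le\|f_t\|^2+2\langle e_{t+1},\ell\rangle-\gamma\|\ell\|^2\le\|f_t\|^2+\|e_{t+1}\|^2/\gamma.$$

By (6), $\sum_t(I-G)^{2t}\preceq(\gamma G)^{-1}$. Hence (7) and Lemma 1 give

$$\sum_t\mathbb E\|e_t\|^2\le\frac1\gamma\Big(\|G^{-1/2}Vx_\star\|^2+\frac{\|Ax_\star\|^2}{\gamma p\lambda_k}\Big).$$

The upper bound follows from $\|G^{-1/2}Vx_\star\|=\|x_\star\|$ and $\|A\|=\lambda_1$.

For the lower bound, $\|x_\star\|^2=\lambda_1$ and $\mathbb Ee_u=-\lambda_1(1-\lambda_1)^uw_1$. Since $S_u$ is independent of $e_u$, Jensen's inequality gives $\mathbb E\langle w_k,\xi_{u+1}\rangle^2\ge\chi\lambda_1^4(1-\lambda_1)^{2u}$. By (8),

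$$\mathbb E\|f_N\|^2\ge\chi\lambda_1^4\sum_{0\le u\le N/2}\lambda_k(N-u)^2(1-\lambda_k)^{2(N-1)}(1-\lambda_1)^{2u}.$$

Here $\lambda_k(N-u)^2\ge1/(4\lambda_k)$ and $(1-\lambda_k)^{2(N-1)}\ge1/16$. Also $\sum_{u\le N/2}(1-\lambda_1)^{2u}\ge1/(4\lambda_1)$, because $N\lambda_1\ge1$. Multiplying these bounds proves the claim. □

**Remark 1** For the RGS-RK method with equal column norms and $w_1=k^{-1/2}(1,\dots,1)^T$, we have $\chi=1$, $p=1/k$ and $1/k\le\lambda_1\le1$. For fixed $k$, the largest relative mean-square error then has exact order $\kappa(A)$. It occurs when $x_\star$ is the leading singular vector of $A$.

In infinite dimensions this temporary growth becomes divergence.

**Theorem 2** Let $\mathcal Y$ be $L^2$ of a bounded interval, and let the $P_j$ be the restrictions to $s\ge2$ subintervals. Suppose that the factors are balanced and that $V$ maps $\mathcal X$ boundedly into $W^\sigma$ for some $\sigma>1/2$. If the continuous function $U^Tb$ is nonzero at an interface point $\theta_0$, then Algorithm 1 satisfies

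$$\limsup_{t\to\infty}\,t^{-\beta}\,\mathbb E\|x_t-x_\star\|^2>0,\qquad\beta=1-\frac1{2\sigma}.$$

**Proof.** By the polar decomposition of $V$, the operator $G^{1/2}=H^{1/2}$ also maps boundedly into $W^\sigma$. So $U^Tb=GVx_\star$ is continuous. Let $j$ index the subinterval with left endpoint $\theta_0$. With probability $p_j$, $\xi_1$ equals $\xi=(p_j^{-1}P_j-I)U^Tb$, which has a jump $J\ne0$ at $\theta_0$.

Suppose the claim fails. By (8), $\mathbb E\|f_t\|^2\ge p_j\|\Phi_t\xi\|^2$, so

$$a_t:=\|G^{1/2}(I-G)^t\xi\|=o(t^{\beta/2-1}).$$

Split $\xi=\xi'+\xi''$ with $\xi'=(I-G)^N\xi$ and $\xi''=\sum_{t<N}G(I-G)^t\xi$. Since $G$ is injective, $(I-G)^t\xi\to0$. Telescoping the squared norms and using $0<\beta<1$, we get

$$\|\xi'\|^2\le2\sum_{t\ge N}a_t^2=o(N^{\beta-1}),\qquad \|\xi''\|_{W^\sigma}\le C\sum_{t<N}a_t=o(N^{\beta/2}). \tag{9}$$

Let $\psi$ be a derivative of integer order at least $\sigma$ of a function in $C_c^\infty(-1,1)$, chosen so that $\int_0^1\psi=1$. Put $\Delta=N^{-1/(2\sigma)}$ and $\psi_N(\theta)=\Delta^{-1}\psi((\theta-\theta_0)/\Delta)$. Then $\langle\psi_N,\xi\rangle\to J$ and $\|\psi_N\|=CN^{(1-\beta)/2}$ for large $N$. Extension to the real line and Plancherel's theorem give

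$$|\langle\psi_N,w\rangle|\le C\Delta^{\sigma-1/2}\|w\|_{W^\sigma}=CN^{-\beta/2}\|w\|_{W^\sigma}.$$

By (9), both $\langle\psi_N,\xi'\rangle$ and $\langle\psi_N,\xi''\rangle$ tend to zero. This contradicts $J\ne0$. □

For convolutions the growth can be determined exactly, without assuming balance.

**Theorem 3** Let $U,V$ be convolution operators on $L^2(\mathbb R/\mathbb Z)$. Suppose that the Fourier multipliers of $G$ and $H$ satisfy

$$g_\omega\asymp(1+|\omega|)^{-a_U},\qquad h_\omega\asymp(1+|\omega|)^{-a_V},\qquad a_U,a_V>1,$$

uniformly in $\omega\in\mathbb Z$. Let the $P_j$ be the restrictions to $s\ge2$ arcs, and let $U^Tb$ be nonzero at an endpoint of an arc. Put $a=\min(a_U,a_V)$ and $\beta=2-(a_V+1)/a$. Then, as $t\to\infty$, Algorithm 1 satisfies

$$\mathbb E\|x_t-x_\star\|^2\ \begin{cases}\asymp t^\beta,&\beta>0,\\ \asymp\log t,&\beta=0,\\ \to0,&\beta<0.\end{cases}$$

In particular, it converges in mean square if and only if $a_V>2a_U-1$.

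**Proof.** For $M=1,2,4,\dots$, let $\Lambda_M=\{\omega:M\le1+|\omega|<2M\}$ and $\mathcal E_M(\xi)=\sum_{\omega\in\Lambda_M}|\hat\xi(\omega)|^2$. The first term of (8) tends to zero by Lemma 2. We treat the other two.

*Step 1: the spectrum of the noise.* The function $r=Ge_{u-1}$ satisfies $\|r\|_{W^{a_U/2}}\le C\|Ue_{u-1}\|$. Since $a_U>1$, both $\|r\|_\infty^2$ and $\Delta^{-1}\|r(\cdot+\Delta)-r\|^2$ are at most $C\|Ue_{u-1}\|^2$ for $0<\Delta<1$. Now $\xi_u$ is $r$ times a step function, so

$$\|\xi_u(\cdot+\Delta)-\xi_u\|^2\le C\Delta\|Ue_{u-1}\|^2.$$

Parseval's identity with $\Delta=1/(4M)$ gives

$$\mathcal E_M(\xi_u)\le C\|Ue_{u-1}\|^2/M, \tag{10}$$

the case $M=1$ being immediate.

Conversely, $U^Tb=GVx_\star\in W^1$. With positive probability, $\xi_1$ therefore equals a fixed piecewise $W^1$ function $\xi$ whose jumps $J_1,J_2$, at distinct points $\theta_1,\theta_2$, are not both zero. Integration by parts gives

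$$2\pi\mathrm i\omega\,\hat\xi(\omega)=J_1\exp(-2\pi\mathrm i\omega\theta_1)+J_2\exp(-2\pi\mathrm i\omega\theta_2)+o(1).$$

The mean squared modulus of the right side over $\Lambda_M$ tends to $J_1^2+J_2^2$. Hence $\mathcal E_M(\xi)\ge c/M$ for large $M$.

*Step 2: the middle term.* By (6), the multiplier of $\Phi_t^T\Phi_t$ satisfies, on $\Lambda_M$,

$$h_\omega\Big|\sum_{l<t}(1-h_\omega)^{t-1-l}(1-g_\omega)^l\Big|^2\le CM^{-a_V}\min(t,M^a)^2. \tag{11}$$

The reverse inequality, with another constant, holds if $M$ is large and $M^{\max(a_U,a_V)}\ge t$. Indeed, all summands are then positive and $(1-\min(g_\omega,h_\omega))^t\ge c$.

Put $\Sigma_t=\sum_MM^{-a_V-1}\min(t,M^a)^2$, which is nondecreasing in $t$. Its terms equal $M^{a\beta}$ for $M\le t^{1/a}$ and decay geometrically afterwards. So $\Sigma_t\asymp t^\beta$, $\log t$ or $1$ in the three cases. By (10), (11) and Lemma 1, the middle term of (8) is at most $C\Sigma_t$.

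If $\beta>0$, one band with $t^{1/a}\le M<2t^{1/a}$ gives $\|\Phi_t\xi\|^2\ge ct^\beta$. If $\beta=0$, then $a_V>a_U$, and the bands $t^{1/a_V}\le M\le t^{1/a_U}$ give $\|\Phi_t\xi\|^2\ge c\log t$. If $\beta<0$, the left side of (11) tends to zero for each $\omega$, and the middle term tends to zero by dominated convergence in $(u,M)$.

*Step 3: the last term tends to zero.* Put $\varepsilon=1/a_U<1$. By (6) and (10),

$$\|(I-G)^l\xi_u\|^2\le C(l+1)^{-\varepsilon}\|Ue_{u-1}\|^2.$$

Likewise $\|(I-G)^le_0\|^2\le C(l+1)^{-\varepsilon}$, because $\mathcal E_M(e_0)\le C/M$. So (7) and Lemma 1 give $\mathbb E\|e_t\|^2=O(t^{-\varepsilon}\log t)$. Next,

$$V\bar f_t=(I-H)^tVf_0+\sum_{u=1}^tH(I-H)^{t-u}e_u,$$

where $\|(I-H)^tV\|\le Ct^{-1/2}$ and $\|H(I-H)^l\|\le C/(l+1)$. By Minkowski's inequality, $\bar\ell_t=e_{t+1}-V\bar f_t$ satisfies $\mathbb E\|\bar\ell_t\|^2=O(t^{-\varepsilon/2})$. Finally,

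$$f_t-\bar f_t=\sum_{u<t}V^T(I-S'_{t-1}H)\cdots(I-S'_{u+1}H)(S'_u-I)\bar\ell_u.$$

Any two summands are orthogonal in mean square, as one sees by averaging over the earlier row index. Lemma 1 for $V^T$ now gives

$$\mathbb E\|f_t-\bar f_t\|^2\le C\sum_{u<t}\frac{\mathbb E\|\bar\ell_u\|^2}{t-u}\to0.\qquad\square$$

**Remark 2** The growth is not caused by rare events. For $\beta\ge0$, conditioning on the first column index gives $\mathbb E\|f_t\|\ge c\sqrt{\Sigma_t}$ for large $t$. The Paley-Zygmund inequality then shows that $\|f_t\|^2\ge c\Sigma_t$ with probability bounded away from zero.

## 4. The feedback BRGS-RK method

The gradient $U^T(b-Uy)$ hardly sees the rough part of $y$, but the residual $y-Vx$ does. Algorithm 2 uses that residual to remove it. The weight is $1/\tau_t$, where

$$\tau_t=\frac{64}{\gamma^3p^2}+\eta t,\qquad\eta=\frac\gamma{256}.$$

**Algorithm 2** The Feedback BRGS-RK (FBRGS-RK) method

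Input: $U$, $V$, $b$, the partition, $x_0=0$, $y_0=0$. Output: $x_t$.

1. For $t=0,1,\dots$, do.
2. Choose $j$ with probability $p_j$ and set $\tilde y_t=y_t+p_j^{-1}P_jU^T(b-Uy_t)$.
3. Choose $i$ with probability $q_i$ and set $d_t=q_i^{-1}P_i(\tilde y_t-Vx_t)$ and $x_{t+1}=x_t+V^Td_t$.
4. Set $y_{t+1}=\tilde y_t-d_t/\tau_t$.
5. End For.

Only Step 4 is new. If $b-Uy$ is stored, it costs one more product with a column block of $U$. No smallest singular value needs to be known.

For the analysis, let $b$ be arbitrary and fix $\hat x$ with $\|b-A\hat x\|\le\delta$. Write

$$f_t=x_t-\hat x,\qquad e_t=y_t-V\hat x,\qquad \rho_t=b-Uy_t,\qquad r_t=U^T\rho_t,\qquad \ell_t=\tilde y_t-Vx_t,$$

and define $\tilde e_t,\tilde\rho_t$ from $\tilde y_t$ in the same way. Let $\mathbb E_t$ denote expectation given everything up to the computation of $\tilde y_t$. Put

$$B=\frac2{\gamma p},\qquad T_t=\frac{\tau_t}\eta=T_0+t,\qquad R_t=(I+T_tV^TV)^{-1},\qquad Q(y)=\|y-V\hat x\|^2+B\|b-Uy\|^2.$$

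The energy and its dissipation are

$$L_t=\|f_t\|^2+\frac\gamma{16}\langle f_t,R_tf_t\rangle+\tau_tQ(\tilde y_t),\qquad D_t=\frac\gamma4\|\ell_t\|^2+\mathbb E_t\Big[\eta\|e_{t+1}\|^2+\frac{\tau_{t+1}}2\|\rho_{t+1}\|^2\Big].$$

In this section $C$ and $c$ depend only on $\gamma$ and $p$, and in Theorem 5 also on $\mu$.

**Lemma 3** Suppose $H\preceq G$. From any state $(x_t,\tilde y_t)$,

$$\mathbb E_tL_{t+1}\le L_t-D_t+\tau_{t+1}\delta^2, \tag{12}$$

$$\|Vf_t\|^2\le2D_t/\eta,\qquad L_t\le2\|f_t\|^2+2\tau_t\mathbb E_t\|e_{t+1}\|^2+4BD_t. \tag{13}$$

If moreover $\delta=0$, $f_t\perp\ker V$ and $H\succeq\lambda I$ with $\lambda\ge0$, then

$$\lambda L_t\le(4/\eta+4+4B\lambda)D_t. \tag{14}$$

These statements remain true if $p$ is any positive lower bound for the sampling probabilities.

**Proof.** Write $\tau,\ell,d,v$ for $\tau_t,\ell_t,d_t,Vf_t$, and $e,\rho,r$ for $e_{t+1},\rho_{t+1},r_{t+1}$. Since $\tilde e_t=v+\ell$ and $e=\tilde e_t-d/\tau$, the terms $\langle v,\ell\rangle$ produced by Steps 3 and 4 cancel. By (5),

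$$\mathbb E_t\big[\|f_{t+1}\|^2+\tau\|e\|^2\big]\le\|f_t\|^2+\tau\|\tilde e_t\|^2-\gamma\|\ell\|^2+\frac{\|\ell\|^2}{p\tau}. \tag{15}$$

Next, $\rho=\tilde\rho_t+Ud/\tau$. Hence $\mathbb E_tr=U^T\tilde\rho_t+G\ell/\tau$ and $\langle U^T\tilde\rho_t,\ell\rangle\le\langle\mathbb E_tr,\ell\rangle$. Therefore

$$\mathbb E_t\|\rho\|^2\le\|\tilde\rho_t\|^2+\frac2\tau\langle\mathbb E_tr,\ell\rangle+\frac{2\|\ell\|^2}{p\tau^2}\le\|\tilde\rho_t\|^2+\frac\gamma2\mathbb E_t\|r\|^2+\frac{2B}{\tau^2}\|\ell\|^2. \tag{16}$$

The following Gauss-Seidel step lowers the expected squared residual by at least $\gamma\|r\|^2$. It raises the expected value of $\|y-V\hat x\|^2$ by at most $2\langle Ue,\rho\rangle+\|r\|^2/p$. Since $\|Ue+\rho\|\le\delta$,

$$\mathbb E_tQ(\tilde y_{t+1})\le\mathbb E_t\big[Q(y_{t+1})-\|Ue\|^2-\|\rho\|^2-\|r\|^2/p\big]+\delta^2. \tag{17}$$

Put $R'=(I+T_{t+1}H)^{-1}$. Then $VR_{t+1}=R'V$ and $R_t-R_{t+1}\succeq V^T(R')^2V$, so

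$$\mathbb E_t\langle f_{t+1},R_{t+1}f_{t+1}\rangle-\langle f_t,R_tf_t\rangle\le-\|R'v\|^2+2\langle R'v,\ell\rangle+2\|\ell\|^2\le-\tfrac12\|R'v\|^2+4\|\ell\|^2. \tag{18}$$

Add (15)–(18) with weights $1$, $\tau B$, $\tau_{t+1}$ and $\gamma/16$. The terms in $r$ have a nonpositive sum, and $(1/p+2B^2)/\tau\le\gamma/4$. We obtain

$$\mathbb E_tL_{t+1}-L_t\le-\frac\gamma2\|\ell\|^2-8\eta\|R'v\|^2+\mathbb E_t\big[\eta\|e\|^2-\tau_{t+1}\|Ue\|^2-(\tau_{t+1}-\eta B)\|\rho\|^2\big]+\tau_{t+1}\delta^2. \tag{19}$$

It remains to absorb $\eta\|e\|^2$, which comes from the growth of $\tau_t$. Since $q_i\tau\ge1$, we have $\|e-v\|=\|\ell-d/\tau\|\le\|\ell\|$. The hypothesis gives

$$(I-R')^2\preceq T_{t+1}H/4\preceq T_{t+1}G/4.$$

Consequently

$$\|e\|^2\le2\|R'e\|^2+2\|(I-R')e\|^2\le4\|R'v\|^2+4\|\ell\|^2+\tfrac12T_{t+1}\|Ue\|^2.$$

In (19), write $\eta\|e\|^2=2\eta\|e\|^2-\eta\|e\|^2$ and apply this bound to the first term. Since $8\eta\le\gamma/4$ and $\eta B\le\tau_{t+1}/2$, we get (12).

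The first part of (13) follows from $\|v\|^2\le2\|e\|^2+2\|\ell\|^2$. The second follows from

$$\tau Q(\tilde y_t)\le2\tau\mathbb E_tQ(y_{t+1})+\frac{2(1+2B)}{p\tau}\|\ell\|^2\le2\tau\mathbb E_tQ(y_{t+1})+\frac\gamma4\|\ell\|^2.$$

For (14), insert $\lambda\|f_t\|^2\le\|v\|^2$ and $\lambda\|e\|^2\le\|Ue\|^2=\|\rho\|^2$ into (13). □

**Theorem 4** Suppose $H\preceq G$, and let $\lambda\ge0$ be the bottom of the spectrum of $H$. Algorithm 2 has the following properties.

(a) For all $t\ge0$,

$$\mathbb E\|x_t-x_\star\|^2\le\frac{642}{\gamma^4p^3}\Big(1-\frac{\gamma\lambda}{1100}\Big)^t\|x_\star\|^2.$$

(b) Even if $\lambda=0$, $x_t\to x_\star$ in mean square and almost surely.

(c) Let $x_t^\delta$ be the iterates for data $b^\delta$ with $\|b^\delta-b\|\le\delta$, using the same indices. Then

$$\mathbb E\|x_t^\delta-x_t\|^2\le C(t+1)^2\delta^2.$$

Hence $\mathbb E\|x^\delta_{t(\delta)}-x_\star\|^2\to0$ whenever $t(\delta)\to\infty$ and $\delta\,t(\delta)\to0$ as $\delta\to0$.

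**Proof.** (a) Take $\hat x=x_\star$ and $\delta=0$. The estimate (17) also applies to the first Gauss-Seidel step. Since $\|V\|^2\le2$ and $\|A\|^2\le4$,

$$\mathbb EL_0\le\big(2+\tau_0(2+4B)\big)\|x_\star\|^2\le642\gamma^{-4}p^{-3}\|x_\star\|^2.$$

By (4) and $G\succeq H\succeq\lambda I$, we have $\lambda\le2p$. The constant in (14) is therefore at most $1100/\gamma$, and (12) proves (a).

(b) By (12), $L_t$ is a nonnegative supermartingale and $\sum_t\mathbb ED_t<\infty$. Thus $\liminf T_t\mathbb ED_t=0$. Since $I-R_t\preceq T_tV^TV$, (13) gives

$$L_t\le2\langle f_t,R_tf_t\rangle+CT_tD_t.$$

Fix $t$. Iteration $l$ raises the expectation of the quadratic form $\langle f,R_tf\rangle$ by at most $\mathbb E[2\|Vf_l\|\|\ell_l\|+2\|\ell_l\|^2]\le C\mathbb ED_l$. So for $u\le t$,

$$\mathbb E\langle f_t,R_tf_t\rangle\le\mathbb E\langle f_u,R_tf_u\rangle+C\sum_{l\ge u}\mathbb ED_l.$$

Now $f_u\perp\ker V$, and $R_t\to0$ strongly on $(\ker V)^\perp$. Letting $t\to\infty$ and then $u\to\infty$ shows that the left side tends to zero. Hence $\liminf\mathbb EL_t=0$. Monotonicity of $\mathbb EL_t$ and the supermartingale convergence theorem prove (b).

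(c) By linearity, $x_t^\delta-x_t$ is the iterate for the data $b^\delta-b$. Apply (12) with $\hat x=0$. It gives $\mathbb EL_t\le\tau_0(B+1)\delta^2+\delta^2\sum_{u=1}^t\tau_u$. □

**Remark 3** For matrices, $\lambda=\alpha_V\sigma_{\min}^2(V)/\|V\|_F^2$, so (a) has the usual order of rate, and its prefactor contains no condition number. The constant $1100$ causes no asymptotic loss. For any full-rank factors, the second moments of $(f_t,e_t)\in(\ker V)^\perp\times\mathbb R^k$ evolve by linear maps $\mathcal M_t$. These converge to the corresponding map $\mathcal M$ of Algorithm 1, because $1/\tau_t\to0$. Choose a norm in which $\|\mathcal M\|$ is arbitrarily close to its spectral radius. It follows that $\limsup(\mathbb E\|f_t\|^2)^{1/t}$ is at most that radius, which is the worst-case mean-square factor of the BRGS-RK pair $(x_t,y_t)$.

For balanced factors we also obtain rates that need no lower bound on the singular values.

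**Theorem 5** Let the factors be balanced, and let $x_\star=|A|^\mu z$ with $0<\mu\le1/2$. If $\|b^\delta-b\|\le\delta$, then Algorithm 2 satisfies

$$\mathbb E\|x_t^\delta-x_\star\|^2\le C\big(t^{-2\mu}\|z\|^2+t^2\delta^2\big)\qquad(t\ge1).$$

In particular, for $0<\delta\le\|z\|$ and $t=\lceil(\|z\|/\delta)^{1/(1+\mu)}\rceil$,

$$\big(\mathbb E\|x_t^\delta-x_\star\|^2\big)^{1/2}\le C\|z\|^{1/(1+\mu)}\delta^{\mu/(1+\mu)}.$$

**Proof.** By Theorem 4(c), we may take $\delta=0$, $\hat x=x_\star$ and $\|z\|=1$. Then $L_t=\|Z_t\|_t^2$ for a Hilbert norm $\|\cdot\|_t$ of the state $Z_t=(f_t,\tilde e_t)$. The mean of one step is the linear map

$$(f,\tilde e)\mapsto\big(f+V^T\ell,\ (I-G)(\tilde e-\ell/\tau_t)\big),\qquad\ell=\tilde e-Vf,$$

which is Algorithm 2 with a single block. Let $\Pi_{t,u}$ be the product of these maps from time $u$ to time $t$. Put $\Xi_0=Z_0-\mathbb EZ_0$ and $\Xi_u=Z_u-\mathbb E_{u-1}Z_u$. By orthogonality,

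$$\mathbb EL_t=\|\Pi_{t,0}\mathbb EZ_0\|_t^2+\sum_{u=0}^t\mathbb E\|\Pi_{t,u}\Xi_u\|_t^2. \tag{20}$$

*Step 1: the mean iteration.* We claim that

$$\|\Pi_{t,u}(V^T\nu,\tilde e)\|_t^2\le\frac{C}{t-u+1}\big(\|\nu\|^2+T_u^2\|\tilde e\|^2\big). \tag{21}$$

The maps and norms decouple in an eigenbasis of $G=H$. So it suffices to treat scalars $U=V=\sqrt h$ with $f=\sqrt h\,\nu$. There $L_t\asymp h\nu_t^2+T_t\tilde e_t^2$, and Lemma 3 gives

$$L_t\le\exp(-ch(t-u))L_u. \tag{22}$$

If $hT_u>1$, then $L_u\le Ch(\nu_u^2+T_u^2\tilde e_u^2)$. The claim follows from $h\exp(-chl)\le C/(l+1)$.

Otherwise, let $u'$ be the first index with $hT_{u'}>1$, so that $u'-u\le1/h$. With $\ell_l=\tilde e_l-h\nu_l$, the recursion is

$$\nu_{l+1}=\nu_l+\ell_l,\qquad \ell_{l+1}=\big[(1-h)(1-1/\tau_l)-h\big]\ell_l-h^2\nu_l. \tag{23}$$

For $u\le l<u'$, the bracket lies in $[0,1-1/\tau_l]$, while $T_{l+1}/\tau_l\ge2$ and $hT_{l+1}\le2$. Hence $\Gamma_l=|\nu_l|+T_l|\ell_l|$ satisfies $\Gamma_{l+1}\le(1+2h)\Gamma_l$. On $[u,u']$ we thus have $\Gamma_l\le C\Gamma_u$ and $\Gamma_l\asymp|\nu_l|+T_l|\tilde e_l|$.

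For $t\le u'$ this gives $L_t\le C\Gamma_u^2/T_t$. For $t>u'$, (22) gives

$$L_t\le Ch\exp(-ch(t-u'))\Gamma_u^2\le Ch\exp(-ch(t-u))\Gamma_u^2.$$

This proves (21). Also, by (22) the first term of (20) is at most $C\sup_hh^{2\mu}\exp(-cht)\le Ct^{-2\mu}$.

*Step 2: the size of the noise.* For $u\ge1$, put $\zeta=d_{u-1}-\ell_{u-1}$. Then

$$\Xi_u=\big(V^T\zeta,\ (S_u-I)r_u-(I-G)\zeta/\tau_{u-1}\big).$$

Set $n_0=1$ and $n_u=\mathbb E\|\ell_{u-1}\|^2+T_u^2\mathbb E\|r_u\|^2$. By (5), (20) and (21),

$$\mathbb EL_t\le Ct^{-2\mu}+C\sum_{u=0}^t\frac{n_u}{t-u+1}. \tag{24}$$

The Gauss-Seidel step gives $\mathbb E\|\tilde\rho_u\|^2\le\mathbb E\|\rho_u\|^2-\gamma\mathbb E\|r_u\|^2$. Together with (16), this yields

$$\frac\gamma2\mathbb E\|r_u\|^2\le\mathbb E\|\tilde\rho_{u-1}\|^2-\mathbb E\|\tilde\rho_u\|^2+\frac{2B}{\tau_{u-1}^2}\mathbb E\|\ell_{u-1}\|^2.$$

Fix $N\ge0$, multiply by $(u-N)^2$, and sum by parts over $u>N$. By (12),

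$$\sum_{u>N}(u-N)^2\mathbb E\|r_u\|^2\le C\mathbb E\|\tilde\rho_N\|^2+C\sum_{u>N}\mathbb E\big[\tau_u\|\rho_u\|^2+\|\ell_{u-1}\|^2\big]\le C\mathbb EL_N.$$

For $u>2N$ we have $T_u\le C(u-N)$. Therefore $\sum_{u>2N}n_u\le C\mathbb EL_N$, and in particular $\sum_un_u\le C$.

*Step 3: conclusion.* Let $N\ge1$ and average (24) over $4N<t\le8N$, splitting the sum at $u=2N$. Since $\mathbb EL_t$ is nonincreasing and $2\mu\le1$,

$$\mathbb EL_{8N}\le CN^{-2\mu}+C\frac{\log(2N)}N\,\mathbb EL_N.$$

The bound $\mathbb EL_N\le C$ first gives $\mathbb EL_t\le Ct^{-\mu}$. Inserting this once more gives $\mathbb EL_t\le Ct^{-2\mu}$. □

**Remark 4** The order $\delta^{\mu/(1+\mu)}$ is optimal on this source set, and Landweber's iteration for $A$ reaches it with a stopping index of order $\delta^{-2/(1+\mu)}$ [15, Chapters 3 and 6]. Recursion (23) explains the square root gain. It is a momentum iteration driven by the eigenvalue $h^2$ of $A^TA$, in which the feedback supplies the friction $1/\tau_t$.

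## 5. Examples

The following examples are worked out analytically. We report no computer experiments.

**Example 1** Phillips's operator on $L^2(-6,6)$ has the kernel $\phi(\theta-\theta')$, where $\phi(\theta)=1+\cos(\pi\theta/3)$ for $|\theta|<3$ and $\phi=0$ elsewhere. It is self-adjoint, and

$$\phi''+(\pi/3)^2\phi=(\pi/3)^2\mathbf 1_{(-3,3)}.$$

This identity shows that $A$ maps boundedly into $W^3$. It also shows that $Ax=0$ forces $x(\theta+3)=x(\theta-3)$ for almost all $|\theta|<6$, with $x$ extended by zero. Taking first $|\theta|>3$ and then $|\theta|<3$ gives $x=0$, so $A$ is injective.

Take $V=|A|^{1/2}$, $U=\operatorname{sign}(A)|A|^{1/2}$ and equal step sizes. Since $|A|$ maps into $W^3$, the interpolation identity $[L^2,W^3]_{1/2}=W^{3/2}$ [16, Chapter 1] shows that $V$ maps boundedly into $W^{3/2}$. In particular, both factors are Hilbert-Schmidt.

For any $x_\star\ne0$, the continuous function $U^Tb=|A|^{3/2}x_\star$ is nonzero on some interval. Hence Theorem 2 applies to every sufficiently fine partition into subintervals, and BRGS-RK satisfies

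$$\limsup_{t\to\infty}t^{-2/3}\,\mathbb E\|x_t-x_\star\|^2>0.$$

With the same partition and step sizes, FBRGS-RK converges by Theorem 4.

**Example 2** Let $A$ be the periodic convolution with multiplier $(1+|\omega|)^{-3}$. Take $U=A^\vartheta$, $V=A^{1-\vartheta}$ and $x_\star\equiv1$, and split the circle into at least two arcs. Table 1 lists the conclusions of Theorem 3.

**Table 1.** Mean-square error of BRGS-RK in Example 2

| Split | $\mathbb E\Vert x_t-x_\star\Vert^2$ |
|---|---|
| $1/6<\vartheta<7/18$ | tends to $0$ |
| $\vartheta=7/18$ | $\asymp\log t$ |
| $7/18<\vartheta\le1/2$ | $\asymp t^{3-7/(6\vartheta)}$ |
| $1/2\le\vartheta<5/6$ | $\asymp t^{1-1/(6-6\vartheta)}$ |

For $\vartheta=1/2$ and equal step sizes, the mean-square error of BRGS-RK grows like $t^{2/3}$. That of FBRGS-RK is $O(1/t)$ by Theorem 5.

**Example 3** Greedy selection does not prevent the growth. Take unnormalized factors with

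$$U^TU=VV^T=\begin{pmatrix}1&\varrho\\\varrho&1\end{pmatrix},\qquad0<\varrho<1,\qquad x_\star=V^T(1,0)^T.$$

Then $\|x_\star\|=1$ and $\kappa(A)=(1+\varrho)/(1-\varrho)$. For $k=2$, the GBRGS-RK method [5, Algorithm 6] selects only the larger residual entry unless there is a tie. We skip a step whose residual is zero. Both stages then alternate between the two indices. Listing the most recently used index first, induction gives, for $t\ge1$,

$$y_t-Vx_\star=(-\varrho)^t(-\varrho,\,1)^T,\qquad y_t-Vx_t=(-\varrho)^t\big(0,\,2-t(1-\varrho^2)\big)^T.$$

Therefore

$$\|x_t-x_\star\|^2=\varrho^{2t}\big(\varrho^2+(t-1)^2(1-\varrho^2)\big).$$

As $\varrho\to1$, the maximum over $t$ is asymptotic to $\exp(-2)\kappa(A)$.

## 6. Conclusion

The stability observed for BRGS-RK with well-conditioned factors does not extend to ill-conditioned ones. Block sampling creates rough errors in the intermediate variable, and the second stage amplifies them, even when the data are exact and the mean iterate converges. For balanced factors, a feedback of size $1/t$ removes this effect and gives an order-optimal regularization method for source exponents up to $1/2$.

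Our constants are not optimized, and they grow as the smallest sampling probability decreases. The stability proof needs $VV^T\preceq U^TU$ after normalization, and the stopping rule is a priori. Weakening this hypothesis, justifying a discrepancy principle, and adding feedback to the greedy method remain open.
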